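\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tw}{\operatorname{tw}}

\begin{document}
\sloppy

\title{\Large{\textbf{BETTING ON A GENERALIZED COVER'S PROBLEM}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Diamond's generalization of Cover's problem, $n$ distinct numbers chosen by an adversary are revealed in random order, and the relative rank of each must be predicted before it is seen. By Diamond's theorem, a gambler who bets on these ranks at fair odds can always increase his expected fortune. We ask how much he can increase its expected \textit{logarithm}, which measures the information that the adversary is forced to give away. Let the numbers come from $\{1, \ldots, N\}$, and put $h = \log^*(N/n)$. For large $h$ and $n \geq 2h$, we show that the answer has order $n/h$. For the last bet we find the sharp constant. Its value is asymptotic to $(2 \ln 2 - 1)/h$ when $h$ and $n/h$ tend to infinity; when $h \to \infty$ and $n/h$ tends to a non-integer $\lambda$, $n$ times its value tends to $(2 \ln 2 - 1)\lfloor \lambda \rfloor$. Over the reals, a strategy with positive expected logarithm on every input exists exactly when $n \geq 3$.
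\end{abstract}

\section{Introduction}
\begin{quote}
Player 1 puts $n$ different numbers on $n$ slips, which are shuffled and then turned over one at a time. Before each slip after the first is turned, Player 2 says where its number will fall among those on view. A blind player is right every time with probability $1/n!$.
\end{quote}
Diamond \cite{Diamond}, extending Cover's paradox for $n = 2$ \cite{Cover}, showed that Player 2 has a strategy which does strictly better, whatever real numbers are written. The relative ranks seen so far say nothing about the next one, so the numbers themselves must carry some information about it. This paper asks how much.

We measure information as Kelly did \cite{Kelly}, by gambling. Let Player 2 start with one dollar, and at each stage spread his whole fortune over the possible positions of the next number, at the odds which are fair to a blind player. If his stakes are the probabilities with which he would have guessed, then his final fortune $W$ is $n!$ times his conditional probability of winning, given the shuffle. Diamond's theorem is thus the inequality $\E W > 1$. We study the stronger inequality $\E \ln W > 0$, and the greatest margin by which it can be made to hold.

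To obtain a uniform margin one must restrict Player 1, and we confine him to $\{1, \ldots, N\}$. Cover's game is then solved exactly; see Gnedin \cite[\S 3.3]{Gnedin}, who credits this version to Hill. For larger $n$ the closest work is that of Jakobsen \cite{Jakobsen} (applied in \cite{JSC}) and of Gravin, Sun, and Tang \cite{GST}. Jakobsen asks for a random $n$-set such that the $n$ laws obtained by deleting the element of a given rank are within total variation $\delta$ of one another. For fixed $n$ and small $\delta$, he shows that $N$ must be, and can be, a tower of $n - 2$ twos topped by $\Theta(1/\delta)$. Gravin, Sun, and Tang give a similar construction, together with a strategy which guesses the last rank with advantage $\Omega(1/\log^{(n-2)} N)$ for fixed $n$. These results concern ranges $N$ which are towers of height about $n$.

We treat the smaller ranges, down to $N$ a large constant multiple of $n$. The governing quantity turns out to be the iterated logarithm $h = \log^*(N/n)$. Once $h$ is large, the information which Player 1 must concede about the last rank comes in steps of about $(2 \ln 2 - 1)/n$, one for every $h$ slips (Theorem \ref{last}). In particular, to hold it to a small level $\delta$ when $n$ is much larger than $1/\delta$, he needs $N/n$ to be a tower of height about $(2 \ln 2 - 1)/\delta$, and this suffices \textit{however large $n$ is}. Over the whole game he concedes an amount of order $n/h$, provided that $n \geq 2h$ (Theorem \ref{whole}); here we do not determine the constant. An appendix treats a bet at even money.

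Both players will pass between numbers and the logarithms of their differences. This device is that of the Erd\H{o}s--Hajnal stepping-up lemma (see \cite{EHR}), and it underlies \cite{Jakobsen} and \cite{GST} as well. The randomized stopping rule in Strategy \ref{window} is akin to the noisy thresholds of differential privacy \cite[\S 3.6]{DR}.

\subsection{The classical setting of real numbers}

The logarithmic criterion already separates Diamond's game from Cover's.

\begin{proposition}
Player 2 has a strategy with $\E \ln W > 0$ for every set of $n$ distinct real numbers if $n \geq 3$, and has none if $n = 2$.
\end{proposition}
\begin{proof}
Let $n = 2$, and let $f(x)$ be the stake on the visible number $x$ being the larger. We would need $4 f(y) (1 - f(x)) > 1$ for all $x < y$. By the inequality of arithmetic and geometric means, $f$ is then strictly increasing. At each of its points of continuity $4f(1 - f) \geq 1$, so that $f = \frac{1}{2}$ there. These conclusions are incompatible.

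Let $n \geq 3$. After applying an increasing bijection, we may assume that the numbers lie in $(0, 1)$. Player 2 spreads his stakes evenly, except when exactly two numbers are visible. If their distance is $d$, he stakes $\frac{1 + d}{3}$ between them and $\frac{2 - d}{6}$ on each side. Given that the first three numbers, sorted, have differences $u$ and $v$, the expectation of $3 \ln W$ is the logarithm of
\begin{equation*}(1 + u + v)\left(1 - \frac{u}{2}\right)\left(1 - \frac{v}{2}\right) \geq (1 + u + v)\left(1 - \frac{u + v}{2}\right) > 1. \qedhere\end{equation*}
\end{proof}

\subsection{Notations and terminology}

We write $[N] = \{1, \ldots, N\}$, $\tw(0) = 1$, and $\tw(j + 1) = 2^{\tw(j)}$. By $\log^* x$ we mean the least $j \geq 0$ with $x \leq \tw(j)$. Throughout,
\begin{equation*}h = \log^*(N/n), \qquad \kappa = 2 \ln 2 - 1 = 0.386\ldots\end{equation*}
The constants implicit in $O(\cdot)$ are absolute.

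\begin{definition}
For a finite set $T$ and $\gamma \in \{0, \ldots, |T|\}$, \textit{gap $\gamma$} of $T$ is the position with exactly $\gamma$ elements of $T$ below it. A \textit{strategy} $f$ assigns to each $T$ a probability vector $f(T)$ on its gaps.
\end{definition}

We denote Player 1's set by $S$, the set of the first $k$ numbers revealed by $T_k$, and the gap of $T_k$ in which the next number falls by $c_{k+1}$. Up to reversing the order, $(c_1, \ldots, c_n)$ is the Lehmer code used in \cite{Diamond}. The final fortune is
\begin{equation*}W = \prod_{k = 1}^{n - 1} (k + 1) f(T_k)(c_{k + 1}).\end{equation*}

\begin{definition}
The values of the whole game and of its last bet are
\begin{equation*}G(n, N) = \max_f \min_S \E \ln W, \qquad g(n, N) = \max_f \min_S \E \ln \big( n f(T_{n-1})(c_n) \big),\end{equation*}
where $S$ ranges over the $n$-subsets of $[N]$.
\end{definition}

By the concavity of the logarithm, a randomized strategy does no better than its average. Remembering the order of the visible numbers is of no use either, since given $T_k$ that order is uniform and independent of $c_{k+1}$.

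\begin{remark} \label{information}
If $S$ is random, then the greatest expected logarithmic gain at stage $k$ is the mutual information $I(c_{k+1}; T_k)$, in nats \cite{Kelly}. We prove lower bounds by exhibiting strategies, and upper bounds by exhibiting laws of $S$. Our bounds on $g$ and $G$ therefore hold also for the least possible values of $I(c_n; T_{n-1})$ and $\sum_k I(c_{k+1}; T_k)$, respectively.
\end{remark}

\section{Results}

In words, the game is now the following.

\begin{quote}
Player 1 puts $n$ different integers between $1$ and $N$ on $n$ slips, which are shuffled. Whenever $k$ slips are face up and some remain, Player 2 divides his fortune among the $k + 1$ gaps. A slip is turned over, the stake on its gap is returned $(k + 1)$-fold, and the other stakes are lost. Player 2's score is the logarithm of his final fortune.
\end{quote}

\begin{theorem} \label{last}
For each $\epsilon \in (0, 1)$ there is an $h_0$ such that, whenever $n \geq 2$ and $h \geq h_0$,
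\begin{equation*}(\kappa - \epsilon) \left\lfloor \frac{n}{(1 + \epsilon) h} \right\rfloor \leq n \cdot g(n, N) \leq \kappa \left\lfloor \frac{n}{(1 - \epsilon) h} \right\rfloor + \epsilon \left( 1 + \frac{n}{h} \right).\end{equation*}
In particular, let $h \to \infty$. If $n/h \to \infty$, then $g(n, N) \sim \kappa / h$. If $n/h$ tends to a non-integer $\lambda$, then $n \cdot g(n, N) \to \kappa \lfloor \lambda \rfloor$.
\end{theorem}

\begin{theorem} \label{whole}
There are absolute constants $C$ and $h_0$ such that, whenever $h \geq h_0$ and $n \geq 2h$,
\begin{equation*}\frac{n}{Ch} \leq G(n, N) \leq \frac{Cn}{h}.\end{equation*}
\end{theorem}

\begin{remark}
The constant $\kappa$ has a simple source. Suppose that, within a set of $m$ numbers, Player 2 can recognize a certain dividing point when either of its two neighbours is hidden. The gap containing that point is then the right one in two cases out of $m$. Giving it twice the stake of every other gap earns $2 \ln 2 - m \ln (1 + \frac{1}{m}) \approx \kappa$, summed over the $m$ cases. We show that Player 2 can do this well in nearly every window of slightly more than $h$ numbers, and that Player 1 need concede little else.
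\end{remark}

\subsection{A strategy for Player 2}

A \textit{dyadic interval} is a set of integers $\{a 2^r, \ldots, (a + 1) 2^r - 1\}$, where $a, r \geq 0$. We write $\delta(x, y) = r$ if the least dyadic interval containing $x$ and $y$ has length $2^r$.

\begin{definition}
Let $Y$ be a finite multiset of nonnegative integers. A dyadic interval $D$ of length at least $2$ determines four \textit{regions}: the integers to its left, its left half, its right half, and the integers to its right. Let these hold $y_1, y_2, y_3, y_4$ elements of $Y$. For $e \in \{1, 2, 3\}$, the \textit{test} $(D, e)$ is \textit{located} at the boundary between regions $e$ and $e + 1$. Its \textit{score} is $\min(y_e, y_{e + 1})$ if $y_2 y_3 > 0$, and is $0$ otherwise.
\end{definition}

At most $3|Y|$ tests have positive score, and deleting an element never raises a score. If $(D, e)$ has score at least $2$, then deleting an element lowers this score by at most $1$, with at most one exception. The exceptional element is the sole occupant of a half of $D$, and lies outside regions $e$ and $e + 1$.

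Fix an integer $K \geq 2$. We call $Y$ \textit{tame} if $|Y| \geq 4K$ and all its multiplicities and scores are less than $K$.

\begin{lemma} \label{core}
Let $Y$ be tame.
\begin{enumerate}[label=(\alph*)]
\item The dyadic intervals holding at least $K$ elements of $Y$ form a chain, whose least member, the \emph{core}, holds at most $2K - 2$. Fewer than $K$ elements lie on one side of the core, the \emph{short side}, and more than $K$ lie on the other, the \emph{long side}.
\item Let the \emph{anchor} $s$ be the element of $Y$ in the core which is nearest to the short side. On the elements $y$ of $Y$ strictly beyond $s$ toward the long side, $\delta(s, y)$ is monotone and takes each value fewer than $K$ times.
\item If $|Y| > 4K$, then deleting an element leaves a tame multiset with the same short side, and does not change which of the other elements lie on the short side of the core.
\end{enumerate}
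\end{lemma}
\begin{proof}
(a) Two disjoint intervals holding $K$ elements each would lie in opposite halves of some $D$, and $(D, 2)$ would have score at least $K$. So we have a chain. The core is not a single point, and each of its halves holds fewer than $K$ elements.

Descend the chain from an interval containing all of $Y$, and let $\alpha$ and $\eta$ count the elements to the left and to the right of the current interval $D$. Both are nondecreasing, and at most one increases at each step. If $\alpha$ increases, then $y_2 > 0$ and $y_3 \geq K$, so the test $(D, 3)$ forces $\eta < K$. With the symmetric statement, this gives:
\begin{equation} \label{alternate} \alpha \text{ increases only while } \eta < K, \qquad \eta \text{ increases only while } \alpha < K. \end{equation}
Hence $\alpha$ and $\eta$ cannot both reach $K$. Say that $\alpha < K$ at the core. There $\eta \geq |Y| - 3K + 3 > K$.

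(b) Monotonicity is clear. The integers $y > s$ with a given value of $\delta(s, y)$, if there are any, form a dyadic interval which misses $s$, and so does not belong to the chain.

(c) Tameness is clear. The new core belongs to the old chain, and holds at most $2K - 1$ elements of $Y$. At this interval $\alpha < K$, and so $\eta \geq |Y| - 3K + 2 > K$. By (\ref{alternate}), $\alpha$ does not increase between it and the old core.
\end{proof}

We now describe a bet for a window of $m$ numbers, one of which is hidden. Player 2 repeatedly trims the visible set and replaces its numbers by logarithms of distances. Either he meets a test with a high score, whose location is a recognizable dividing point, or he uses the set up in few rounds, in which case the places where he trimmed it serve instead.

\begin{strategy} \label{window}
Given $\epsilon \in (0, 1)$ and a large $m$, put $K = \lceil \sqrt{m} \rceil$ and $t = 2/(\epsilon m)$. Fix an enumeration of the tests. For each test and each round $j \geq 0$, draw an independent \textit{threshold} $\tau \in [K]$, with $P(\tau \leq z) = e^{(z - K)/\sqrt{K}}$ for $z \in [K]$.

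Let $U$ be a finite set of positive integers. Round $j$ begins with sets $L_j \subseteq V_j$ of consecutive elements of $U$, and a monotone labelling of $L_j$ by nonnegative integers, each used fewer than $K$ times. Initially $L_0 = V_0 = U$, and each number is its own label.
\begin{enumerate}
\item If $|L_j| < 4K$, halt.
\item A test \textit{fires} if its score on the multiset of labels is at least its threshold. If some test fires, \textit{mark} the gap of $U$ at which the labels cross the location of the first such test, and halt.
\item Otherwise the labels are tame. Let $B_j$ be the set of elements labelled by the anchor $s$. \textit{Cut $j$} is the gap of $U$ adjacent to $B_j$ on the short side. Let $A_j$ be the part of $V_j$ which this cut separates from $B_j$, and put $V_{j + 1} = V_j \setminus A_j$. Let $L_{j + 1}$ be the part of $L_j$ beyond $B_j$ on the long side, and replace each of its labels $y$ by $\delta(s, y)$.
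\end{enumerate}
Each element of $A_j$ \textit{votes} for cut $j$, and each element of the last set $V_j$ votes for the gap just above itself. When $U$ is the set of $m - 1$ visible numbers, Player 2 stakes on each gap in proportion to
\begin{equation*}1 + \mathbf{1}[\text{the gap is marked}] + t \cdot (\text{number of votes for the gap}).\end{equation*}
\end{strategy}

By induction, $V_j \setminus L_j$ consists of at most two of the earlier sets $B_i$, one at each end of $V_j$. Thus $|V_j \setminus L_j| \leq 2K - 2$ and $|A_j| \leq 2K - 2$. Different cuts are different gaps, since cut $j$ is adjacent to no element of $L_{j+1}$. No gap therefore receives more than $2K$ votes.

\begin{lemma} \label{gain}
Fix $\epsilon \in (0, 1)$, let $m$ be sufficiently large, and let $f$ be the average of Strategy \ref{window} over its thresholds. All stakes of $f$ are at most $3/m$. For every set $S$ of $m$ positive integers, the sum
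\begin{equation} \label{sum} \sum_{x \in S} \ln \big( m f(S \setminus \{x\})(\text{the gap of } x) \big) \end{equation}
is at least $-3/\epsilon$, and it is at least $\kappa - \epsilon$ if $\log^* \max S \leq (1 - \epsilon) m$.
\end{lemma}
\begin{proof}
The stakes are at most $(2 + 2tK)/m$, and $tK \to 0$. By concavity it suffices to bound (\ref{sum}) for fixed thresholds and then average. In the run on $S \setminus \{x\}$, let $v_x$ count the votes for the gap of $x$, which we call \textit{correct}, and let $\mu_x$ indicate whether that gap is marked. The normalizing constant is at most $m + 1 + tm$, so (\ref{sum}) is at least
\begin{equation} \label{votes} \sum_{x \in S} \ln (1 + \mu_x + t v_x) - 1 - tm. \end{equation}
This is always at least $-3/\epsilon$. We also note that $\ln(1 + t v_x) \geq (1 - tK) t v_x$.

Assume now that $\log^* \max S \leq (1 - \epsilon) m$. Run the procedure on $S$ itself, with the same thresholds; from here on $L_j, V_j, A_j, B_j$ refer to this run. Let $J$ be the first round in which $|L_J| \leq 4K$ or a test fires. The runs are related as follows.

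\textit{Let $j \leq J$, and suppose that $B_i \neq \{x\}$ for all $i < j$. Then the run on $S \setminus \{x\}$ begins round $j$ with $L_j \setminus \{x\}$, $V_j \setminus \{x\}$, and the same labels. If $j < J$, it also makes a cut in round $j$, and this divides $S \setminus \{x\}$ as cut $j$ does, removing $A_j \setminus \{x\}$.}

This follows by induction on $j$. In a round $j < J$ no test fires on $S \setminus \{x\}$, as scores have not risen, and Lemma \ref{core}(c) gives the statement about the cut. If moreover $B_j \neq \{x\}$, then the anchor is unchanged, and so are the new labels.

Let $j < J$. If $x$ is the element of $B_j$ adjacent to cut $j$, then $x$ lies in no earlier $B_i$, so all of $A_j$ votes correctly when $x$ is hidden. Suppose next that $|A_j| \geq 2$ and that $x$ is the element of $A_j$ adjacent to cut $j$. Then $x$ is not at an end of $V_j$, so $\{x\}$ is not an earlier $B_i$, and the other $|A_j| - 1$ elements of $A_j$ vote correctly when $x$ is hidden. The elements of $A_j$ thus cast at least $\max(|A_j|, 2|A_j| - 1)$ correct votes in all. There are three cases.

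\textit{Case 1: $|L_J| \leq 4K$.} Write $a = \log^* \max S$. By induction the labels in round $j \leq a$ are at most $\tw(a - j) + 1$. In round $a$ there could be only three labels, each used fewer than $K$ times, so $J \leq a$. As $|V_J| \leq 6K$, we get
\begin{equation*}\sum_x v_x \geq 2(m - 6K) - J \geq (1 + \epsilon) m - 12K.\end{equation*}
Hence (\ref{votes}) is at least $\epsilon t m - 1 - o(1) = 1 - o(1)$, as $m \to \infty$.

\textit{Case 2: $|L_J| > 4K$, and the first test to fire strictly exceeds its threshold.} For all $x \in L_J$ with at most one exception, the run on $S \setminus \{x\}$ halts in round $J$ at the same test. For such $x$, other than the least element of $L_J$, the predecessor of $x$ votes correctly. So $\sum_x v_x \geq \sum_{j < J} |A_j| + |L_J| - 2 \geq m - 2K$. The two neighbours of the marked gap are not exceptional, and both have $\mu_x = 1$. Discarding their at most $4K$ votes, we find that (\ref{votes}) is at least
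\begin{equation*}2 \ln 2 + (1 - tK) \, t \, (m - 6K) - 1 - tm = \kappa - o(1).\end{equation*}

\textit{Case 3: $|L_J| > 4K$, and the first test to fire equals its threshold.} This has probability $o(1)$. Indeed, until a test fires the run does not depend on the thresholds, and it meets at most $3m^2$ tests of positive score. The probability that one of score $1$ fires is at most $3m^2 e^{(1 - K)/\sqrt{K}}$. Given that a particular test of score at least $2$ is the first to fire, it equals its threshold with probability at most $1 - e^{-1/\sqrt{K}}$.

Averaging over the three cases completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{last} and \ref{whole}]
Put $m = \lfloor (1 + \epsilon) h \rfloor - 1$ and $b = \lfloor n/((1 + \epsilon) h) \rfloor$. Even stakes give $g \geq 0$, so we assume that $b \geq 1$. Then $b \geq n/(4h)$.

Let the visible numbers be $y_1 < \cdots < y_{n-1}$. For each $a \in \{0, m + 1, \ldots, (b - 1)(m + 1)\}$, Player 2 applies Lemma \ref{gain}, with $\epsilon/4$ in place of $\epsilon$, to the set
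\begin{equation*}\{y_{a + 2} - y_{a + 1}, \ldots, y_{a + m} - y_{a + 1}\},\end{equation*}
and divides a stake of $m/n$ accordingly among gaps $a + 1, \ldots, a + m$. On every other gap he stakes $1/n$. If $S = \{x_1 < \cdots < x_n\}$, then $n$ times his expected gain is the total of the sums (\ref{sum}) for the $b$ windows $\{x_{a + 2} - x_{a + 1}, \ldots, x_{a + m + 1} - x_{a + 1}\}$.

The maxima of these windows add up to at most $N$. So, apart from at most $b/h$ windows, each has maximum at most $hN/b \leq 4h^2 \tw(h) \leq \tw(h + 1)$. Moreover $h + 1 \leq (1 - \epsilon/4) m$ for large $h$. The total is therefore at least
\begin{equation*}b \left( \kappa - \frac{\epsilon}{4} \right) - \frac{b}{h} \left( \kappa + \frac{12}{\epsilon} \right) \geq (\kappa - \epsilon) b.\end{equation*}

For Theorem \ref{whole}, note that $G(n, N) \geq \sum_{k = 2}^n g(k, N)$, because the last element of $T_k$ is uniform given $T_k$. If $3n/4 \leq k \leq n$, then $\log^*(N/k) \in \{h, h + 1\}$ and $k \geq 3h/2$. The bound just proved, with $\epsilon = 1/10$, gives $g(k, N) \geq 1/(10h)$ for each such $k$.
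\end{proof}

\subsection{Weights and lifts}

We turn to Player 1. Here and below $h$ is large, $o(1)$ refers to $h \to \infty$ uniformly in $n$, and $q = h^4$.

\begin{definition}
A \textit{weight} on a finite ordered ground set is a nonnegative function $\nu$ on its subsets with $\nu(\varnothing) = 1$. We write $\nu(T; \gamma)$ for the sum of $\nu(T \cup \{x\})$ over the points $x$ in gap $\gamma$ of $T$. A real function $\rho \geq 1$ \textit{controls} $\nu$ if $\nu(T; \gamma) \leq \rho(T, \gamma) \nu(T)$ for all $T$ and $\gamma$.
\end{definition}

The next construction is a version, using digits, of the recursions in \cite{Jakobsen} and \cite{GST}. We need pointwise inequalities where those papers use total variation.

\begin{definition}
Let $\nu$ be a weight on $[M]$. Write the elements of $\{0, \ldots, q^M - 1\}$ in base $q$, with digit positions $1, \ldots, M$ in increasing order of significance. A set $T = \{x_0 < \cdots < x_k\}$, $k \geq 0$, is a \textit{comb} if there are positions $d_1 < \cdots < d_k$ such that, for each $j \geq 1$, $x_j$ agrees with $x_0$ above position $d_j$ and exceeds it by exactly one in position $d_j$. We put $\partial T = \{d_1, \ldots, d_k\}$ and $\partial \varnothing = \varnothing$. The \textit{lift} of $\nu$ is the weight given on combs by
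\begin{equation*}\nu^{\uparrow}(T) = \nu(\partial T) \cdot q^{-M} \prod_{d \in \partial T} q^{1 - d},\end{equation*}
and by zero on all other nonempty sets.
\end{definition}

We identify ordered ground sets of equal size, so that lifts may be iterated.

\begin{lemma} \label{lift}
In this notation:
\begin{enumerate}[label=(\alph*)]
\item For nonempty $R \subseteq \{0, \ldots, k\}$, the set $\{x_j : j \in R\}$ is a comb, and $\partial$ sends it to $\{d_j : j \in R, \, j \neq \min R\}$.
\item The combs $T$ with $\partial T = D$ have total weight $(1 - 1/q)^{|D|} \nu(D)$.
\item If $\rho$ controls $\nu$, then $\nu^{\uparrow}$ is controlled by the function $\rho^{\uparrow}(T, \gamma)$ which equals $\rho(\partial T, \max(\gamma - 1, 0))$ on combs, and $1$ on all other sets, including $\varnothing$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $x_i$ agrees with $x_0$ in and above position $d_j$ when $i < j$. For (b), there are $q^M (1 - 1/q)^{|D|}$ choices of $x_0$, and then $q^{d_j - 1}$ choices of each $x_j$.

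For (c), the case $T = \varnothing$ follows from (b), and by (a) a nonempty set which is not a comb extends to no comb. Let $T$ and $T \cup \{x\}$ be combs, with $x$ in gap $\gamma$. By (a), $\partial (T \cup \{x\}) = \partial T \cup \{d\}$ for some $d$ in gap $\max(\gamma - 1, 0)$ of $\partial T$. Given $T$, $\gamma$, and $d$, the digits of $x$ in and above position $d$ are determined. This leaves at most $q^{d - 1}$ choices of $x$, which the new factor $q^{1 - d}$ offsets.
\end{proof}

Start from the weight on a single point which vanishes on the nonempty set, and lift it $\ell$ times. We call the result the \textit{flat weight} $\beta_\ell$. By Lemma \ref{lift} it is controlled by the constant $1$, and its $k$-sets have total weight $(1 - 1/q)^{k(k-1)/2}$ for $k \leq \ell$, and zero for $k > \ell$.

We record the size of such constructions. Since $4q \cdot q^{2M} \leq 2^{4qM}$, a lift raises $\log^*(4qM)$ by at most one, even if the ground set is first doubled. Put
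\begin{equation*}\ell_0 = h - 1 - \log^*(4q) = (1 - o(1)) h.\end{equation*}
After at most $\ell_0$ lifts from a single point, each preceded by at most one doubling, the size $M$ of the ground set satisfies
\begin{equation} \label{size} M \leq \tw(h - 1) < N/n. \end{equation}

\subsection{A law for the last bet}

Player 1 will place independent flat blocks side by side. Their sizes must be close to $h$, so that there are few boundaries. They must also be variable enough that a block with a missing element does not stand out.

\begin{proof}[Proof of the upper bound in Theorem \ref{last}]
Put $\ell = \ell_0$ and $w = \lfloor \ell^{3/4} \rfloor$. For $0 \leq b \leq \ell$ let
\begin{equation*}u(b) = 1 + \max\big(0, w - |b - (\ell - w)|\big), \qquad p(b) = u(b)^2/z,\end{equation*}
where $z \geq w^3/3$ makes $p$ a probability distribution. Set $p(\ell + 1) = 0$ and $\lambda_b = p(b + 1)/p(b) \leq 4$. The quantity $p(b)(\lambda_b - 1)^2$ is at most $9/z$, and is nonzero for only $2w + 1$ values of $b$. Its sum is thus $O(w^{-2})$.

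Let $\pi$ be the law of a set $B \subseteq [M]$ whose size is drawn from $p$, and which, given its size, is drawn in proportion to $\beta_\ell$. Define $\pi(B; \gamma)$ as for weights, and put $r(B, \gamma) = \pi(B; \gamma)/\pi(B)$; the numerator vanishes whenever the denominator does. Given $|B| = b$, the ratio $r(B, \gamma)$ has mean $\lambda_b$. It is at most $\lambda_b (1 - 1/q)^{-b}$, because $1$ controls $\beta_\ell$, and so its variance is $O(h^{-3})$. Hence
\begin{equation} \label{sigma} \sigma^2 := \E \sum_{\gamma = 0}^{|B|} \big(r(B, \gamma) - 1\big)^2 = O(h/w^2) = o(1). \end{equation}

Divide the positive integers into consecutive \textit{cells} of length $M$, and place an independent sample $X_j$ from $\pi$ in cell $j$. Let $X$ be their union, and $P$ its law. Call each gap of each $X_j$ a \textit{slot}, and attach to it its ratio $r$. Gap $\gamma$ of $X$ is made up of some number $s_\gamma \geq 1$ of slots; let $r_\gamma$ be the sum of their ratios. The law $P_\gamma$ of $X$ with its $(\gamma + 1)$st element deleted has density $r_\gamma$ with respect to $P$, as one sees by summing over the slot from which the element is missing.

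Let $c$ be uniform on $\{0, \ldots, n - 1\}$ and independent of $X$, and let $X'$ be $X$ with its $(c + 1)$st element deleted. Mutual information is at most the average relative entropy of the conditional laws with respect to any fixed law. So, with $\phi(r) = r \ln r - r + 1$,
\begin{equation} \label{divergence} n \cdot I(c; X') \leq \E \sum_{\gamma = 0}^{n - 1} \phi(r_\gamma). \end{equation}
We have $\phi(r) = \phi(s) + (r - s) \ln s + s \phi(r/s)$ and $s \phi(r/s) \leq (r - s)^2/s$. Let $Q_\gamma$ be the sum of $(r - 1)^2$ over the slots of gap $\gamma$, so that $(r_\gamma - s_\gamma)^2 \leq s_\gamma Q_\gamma$. It follows that
\begin{equation*}\phi(r_\gamma) \leq \psi(s_\gamma) + (1 + 1/\sigma) Q_\gamma, \qquad \text{where } \psi(s) = \phi(s) + \sigma s \ln^2 s.\end{equation*}
Here $\psi(1) = 0$, $\psi(2) \leq \kappa + \sigma$, and $\psi(s) \leq s^3$ in general.

Let $J$ be the index of the cell containing the $n$th element of $X$. Only the slots of cells $1, \ldots, J$ occur in (\ref{divergence}). Call a cell \textit{small} if it holds fewer than $\ell - 2w$ elements; this has probability at most $\ell/z = o(1)$. By Wald's identity, $\E J \leq (n + \ell)/\E|X_1| = O(1 + n/h)$. We bound three contributions to (\ref{divergence}), using each time that the event $J \geq j$ depends only on the cells before $j$.
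\begin{itemize}
\item The terms $Q_\gamma$ contribute at most $(\sigma^2 + \sigma) \E J = o(\E J)$.
\item At most $J - 1$ gaps have $s_\gamma = 2$. The first $J - 1$ cells hold fewer than $n$ elements, so $J - 1$ is at most $\lfloor n/(\ell - 2w) \rfloor$ plus the number of small cells among them. The terms $\psi(2)$ thus contribute at most $\kappa \lfloor n/(\ell - 2w) \rfloor + o(\E J)$.
\item A gap with $s_\gamma \geq 3$ contains a run of $s_\gamma - 2$ empty cells, beginning at a cell $j \leq J$. The remaining terms $\psi(s_\gamma)$ therefore contribute at most $\E J \cdot \sum_{e \geq 1} (e + 2)^3 p(0)^e = o(\E J)$.
\end{itemize}
As $\ell - 2w \geq (1 - \epsilon) h$ for large $h$, we obtain
\begin{equation*}n \cdot I(c; X') \leq \kappa \left\lfloor \frac{n}{(1 - \epsilon) h} \right\rfloor + o\left(1 + \frac{n}{h}\right).\end{equation*}

Player 1 writes the first $n$ elements of $X$ if $J \leq n$, and writes $[n]$ otherwise. By (\ref{size}) his numbers lie in $[N]$. If $J > n$, then at least half of the first $n$ cells hold at most one element, so this event has probability
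\begin{equation} \label{theta} \theta \leq 2^n (2/z)^{n/2} = (8/z)^{n/2}. \end{equation}
Its indicator is independent of $c$ and has entropy at most $2 \sqrt{\theta}$. We take $c_n = c$; when $J \leq n$, the set $T_{n-1}$ then consists of the first $n - 1$ elements of $X'$. Conditioning on the indicator gives
\begin{equation*}I(c_n; T_{n-1}) \leq I(c; X') + 2\sqrt{\theta} + \theta \ln n = I(c; X') + o(1/n).\end{equation*}
Remark \ref{information} completes the proof.
\end{proof}

\subsection{A law for the whole game}

Blocks placed side by side have a drawback in the whole game: the boundary between two of them can be exploited as soon as each has shown one number. Player 1 will instead arrange his blocks in a binary tree, and use lifts to keep most boundaries hidden until many nearby numbers are visible. The following lemma accounts for all the stages at once.

\begin{lemma} \label{telescope}
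Let $\rho$ control $\nu$, and let $\mathcal{A}$ be a family of $n$-sets of total weight $\nu(\mathcal{A}) > 0$. If $S$ is drawn from $\mathcal{A}$ in proportion to $\nu$, then every strategy satisfies
\begin{equation*}\E \ln W \leq \E \sum_{k = 0}^{n - 1} \ln \rho(T_k, c_{k + 1}) - \ln \nu(\mathcal{A}).\end{equation*}
\end{lemma}
\begin{proof}
Subsets of a set of positive weight have positive weight, since $\nu$ is controlled. To each ordering of an $n$-set $S$ of positive weight, assign the number
\begin{equation*}Q = \prod_{k = 0}^{n - 1} \frac{f(T_k)(c_{k + 1}) \, \nu(T_{k + 1})}{\rho(T_k, c_{k + 1}) \, \nu(T_k)} = \frac{\nu(S)}{n!} \cdot \frac{W}{\prod_k \rho(T_k, c_{k + 1})}.\end{equation*}
Each factor of the product sums to at most $1$ over the choice of the next element, so $\sum Q \leq 1$. An ordering of $S \in \mathcal{A}$ occurs with probability $\nu(S)/(n! \, \nu(\mathcal{A}))$. Hence $\nu(\mathcal{A}) W / \prod_k \rho(T_k, c_{k+1})$ has expectation at most $1$, and Jensen's inequality applies.
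\end{proof}

\begin{definition}
The \textit{join} of a weight $\nu$ is a weight on two consecutive copies of its ground set. A set with lower part $T'$ and upper part $T''$ has weight $\nu(T')\nu(T'')/h$ if $T' \neq \varnothing$, and $\nu(T'')$ if $T' = \varnothing$. We call gap $|T'|$ of this set its \textit{middle gap}.
\end{definition}

If $\rho$ controls $\nu$, then the join is controlled by the following function. At gaps other than the middle one, it is the value of $\rho$ at the corresponding gap of $T'$ or $T''$. At the middle gap, it is
\begin{equation} \label{middle} \rho(T'', 0) + \rho(T', |T'|) \quad \text{if } T' \neq \varnothing, \qquad \rho(T'', 0) + \frac{\rho(\varnothing, 0)}{h} \quad \text{if } T' = \varnothing. \end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{whole}]
Choose the integer $H$ with $h/8 < n/2^H \leq h/4$, and put $a_i = \lfloor h/2^{i + 3} \rfloor$ for $1 \leq i \leq H$. Note that $\sum a_i \leq h/8$. Let $\nu_0 = \beta_{\lfloor h/2 \rfloor}$, and obtain $\nu_i$ by lifting the join of $\nu_{i - 1}$ a total of $a_i$ times. There are at most $5h/8 \leq \ell_0$ lifts, and the joins after the last lift multiply the size of the ground set by at most $2^H \leq n$. By (\ref{size}), the ground set of $\nu_H$ fits in $[N]$. Starting from $\rho_0 = 1$, Lemma \ref{lift}(c) and (\ref{middle}) give functions $\rho_i$ controlling $\nu_i$, with
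\begin{equation*}1 \leq \rho_i \leq 2^i, \qquad \rho_i(\varnothing, 0) \leq (1 + 1/h)^i \leq (3/2)^i.\end{equation*}

\textit{The family $\mathcal{A}$.} A set of positive weight unfolds along a complete binary tree of height $H$. We put the set at the root; at a node $v$ of height $i \geq 1$ we apply $\partial^{a_i}$, and pass the lower and upper parts to the children $v'$ and $v''$. If the sets at the leaves have positive sizes $b_1, \ldots, b_{2^H}$, then the original set has size
\begin{equation*}\sum_j b_j + \sum_i 2^{H - i} a_i.\end{equation*}
The second sum is at most $2^H h/24$. To make the total $n$, we can therefore choose sizes $b_j^0$ between $h/12 - 1$ and $h/4 + 1$. Let $\mathcal{A}$ consist of the sets whose leaf sizes have the form $b_j^0 + u_j - u_{j - 1}$, where $u_0 = u_{2^H} = 0$ and the other $u_j$ are integers in $[0, h/30]$. These are $n$-sets, and their leaf sizes lie in $[h/30, h/3]$.

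There are at least $(h/30)^{2^H - 1}$ such sequences of sizes. By Lemma \ref{lift}(b), each carries weight at least $h^{-(2^H - 1)} (1 - 1/q)^{nh}$: there is a factor $1/h$ for each internal node, and each of the at most $h$ layers of lifts contributes at most $n$ factors $1 - 1/q$. Hence $-\ln \nu_H(\mathcal{A}) \leq O(n/h)$.

\textit{The visible sets.} Fix $S \in \mathcal{A}$, and identify its elements with their ranks in $[n]$. Each node $v$ of height $i$ owns an interval $\Lambda_v$ of ranks, whose length is the size of the set at $v$. The root owns $[n]$, and for $i \geq 1$ the interval $\Lambda_v$ consists of $a_i$ ranks, followed by $\Lambda_{v'}$, followed by $\Lambda_{v''}$. We have $2^i h/30 \leq |\Lambda_v| \leq 2^i h$.

Let $R$ be the set of ranks revealed so far. By Lemma \ref{lift}(a), the unfolding of the visible set is described by sets of ranks $R_v \subseteq \Lambda_v$. At the root we have $R$. We obtain $R_{v'} \cup R_{v''}$ from $R_v$ by removing its $a_i$ least elements, or all of them if there are fewer. In particular, $R_v$ is $R \cap \Lambda_v$ with at most $h/8$ of its least elements removed.

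When a number is revealed, the sets $R_v$ gain one element each along a path down from the root, and the others do not change. For $v$ of height $i$ on this path, let $\rho_v$ be the value of $\rho_i$ at the old set at $v$ and the gap of its new element. The path ends at a leaf, or at a node whose old set has fewer than $a_i$ elements. In both cases $\rho_v = 1$ there. So $\ln \rho_H(T_k, c_{k+1})$ is the sum of the \textit{charges} $\ln(\rho_v/\rho_{\text{child}})$ at the other nodes of the path, the child being the one on the path.

\textit{The charges.} A node $v$ of height $i$ is charged only when the new element of $R_{v'} \cup R_{v''}$ falls in the middle gap. This happens in three ways.
\begin{enumerate}
\item \textit{$R_{v'}$ stays empty.} By (\ref{middle}) the charge is at most $(3/2)^i/h$. Each such event enlarges $R_{v''}$, at a time when at most $h/8$ ranks of $\Lambda_{v'}$ have been revealed. The number of these events is thus at most the number of ranks of $\Lambda_{v''}$ which are preceded in the shuffle by at most $h/8$ ranks of $\Lambda_{v'}$. Its expectation is at most $|\Lambda_{v''}| (h/8 + 1)/(|\Lambda_{v'}| + 1) = O(h)$.
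\item \textit{$R_{v'}$ gains its first element.} This happens once, and the charge is at most $i \ln 2$.
\item \textit{$R_{v'}$ was already nonempty.} The charge is again at most $i \ln 2$. More than $a_i$ ranks of $\Lambda_v$ were already revealed. The old set $R_{v'} \cup R_{v''}$ was a final segment of these, and the new element exceeds $\max R_{v'}$, so it is the rank just revealed. Among the revealed ranks of $\Lambda_v$, it is the nearest on its side to the boundary between $\Lambda_{v'}$ and $\Lambda_{v''}$. The $j$th rank of $\Lambda_v$ to be revealed has this property with probability at most $2/j$. The expected number of these events is therefore at most $2 \ln (|\Lambda_v|/(a_i + 1)) \leq 2 \ln 2^{2i + 3}$.
\end{enumerate}
There are $2^{H - i}$ nodes of height $i$, and so
\begin{equation*}\E \sum_{k = 0}^{n - 1} \ln \rho_H(T_k, c_{k + 1}) \leq \sum_{i = 1}^{H} 2^{H - i} \cdot O\big( (3/2)^i + i^2 \big) = O(2^H) = O(n/h).\end{equation*}
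Lemma \ref{telescope} completes the proof.
\end{proof}

\appendix
\section{Even money: further directions}

Cover's game is a bet at even money, and it has a generalization which keeps this feature. Let $n$ be even.

\begin{quote}
Player 1 puts $n$ different integers between $1$ and $N$ on $n$ slips. One slip, chosen at random, is withheld, and the rest are shown. Player 2 names half of the $n$ gaps, and wins if the withheld number lies in one of them.
\end{quote}

Let $\frac{1}{2} + A(n, N)$ be the greatest probability of winning which Player 2 can guarantee, using randomization.

\begin{theorem} \label{even}
There are absolute constants $C$ and $h_0$ such that, whenever $h \geq h_0$ and $n \geq 2h$ is even,
\begin{equation*}\frac{1}{Ch} \leq A(n, N) \leq \frac{C}{h}.\end{equation*}
\end{theorem}
\begin{proof}
Let $f$ be the bet constructed for Theorem \ref{last}, with $\epsilon = 1/10$. Its stakes are at most $3/n$, so the numbers $(1 + n f(T)(\gamma))/4$ lie in $[0, 1]$, and they sum to the integer $n/2$. They are therefore the inclusion probabilities of some random set of $n/2$ gaps. Naming this set gives the advantage
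\begin{equation*}\tfrac{1}{4} \, \E \big( n f(T_{n-1})(c_n) - 1 \big) \geq \tfrac{1}{4} \, \E \ln \big( n f(T_{n-1})(c_n) \big) \geq \frac{1}{40h}.\end{equation*}

For the upper bound, Player 1 uses the law from the proof of Theorem \ref{last}, but with $w = \lfloor \ell/4 \rfloor$. Then $\sigma^2 = O(1/h)$ by (\ref{sigma}), $\theta = O(h^{-3})$ by (\ref{theta}), and $\E J = O(n/h)$. We may assume that Player 2's reply is deterministic. Extend it arbitrarily to sets not contained in $[N]$, and let $\Gamma$ be the set of gaps that it names on the first $n - 1$ elements of $X$. He wins with probability at most
\begin{equation*}\theta + \frac{1}{n} \E \sum_{\gamma \in \Gamma} r_\gamma \leq \frac{1}{2} + \theta + \frac{1}{n} \E \sum_{\gamma = 0}^{n - 1} |r_\gamma - 1|.\end{equation*}
The last sum is at most $J - 1$ plus the sum of $|r - 1|$ over the slots of the first $J$ cells. By Wald's identity and the Cauchy--Schwarz inequality, its expectation is at most $(1 + \sigma \sqrt{\ell + 1}) \E J = O(n/h)$.
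\end{proof}

We do not know the best constants in Theorems \ref{whole} and \ref{even}, nor whether $h \cdot G(n, N)/n$ and $h \cdot A(n, N)$ converge when $h$ and $n/h$ tend to infinity.

\end{document}
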